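# Unbiased Backpropagation through Normalized Top-k Attention and the k-th Moment Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The backward pass of k-Maximum Inner Product (k-MIP) attention is cheap because it reuses the top-k indices. We study whether a sparse attention layer can also have a backward pass whose mean is the gradient of the expected loss. For k-MIP attention, no backward pass has this property for all smooth input densities. We give Gaussian data on which index reuse returns, on average, exactly the negative of the true gradient on the sphere of queries. For k ≥ 2, a classical nearest-neighbour weighting removes the bias by retrieving one extra key. On Gaussian inputs its Jacobian has finite moments of every order below k. We prove that this is optimal: for any deterministic probability weights on the top k keys, every unbiased backward pass has an infinite k-th moment. We then consider all deterministic permutation-equivariant probability weights on at most k of N > k Gaussian tokens. When tokens have more than k features, a finite k-th moment is achievable if and only if N divides lcm(1, …, k).

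## 1 Introduction

De Schouwer et al. (2026) scale graph transformers by letting each query attend only to its k highest-scoring keys. They prove that the resulting networks can approximate any full-attention transformer. They also observe that training adds little to the cost of the forward pass, since backpropagation touches only the keys already selected.

Index reuse gives the correct derivative of the loss on almost every individual example. The expected loss, however, also changes when keys enter and leave the selected set, and index reuse does not see this contribution. We ask how far the cheap backward pass can be improved: can it be made unbiased, and at what price?

Our results concern one attention layer with a deterministic forward pass whose weights are nonnegative and sum to one.

- **The bias can reverse training.** k-MIP attention has no unbiased backward pass, even a dense or randomized one. For k ≥ 2, N > 2k and a suitable Gaussian task with a linear loss, the mean training dynamics of a unit query converge to the global *maximizer* of the risk (Theorem 1).
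- **One extra key removes the bias.** For k ≥ 2, weighting keys by their margin over the (k+1)-st score makes index reuse unbiased. On Gaussian inputs the Jacobian has tail $O(t^{-k})$ (Theorem 2).
- **No top-k weighting has a better tail exponent.** On Gaussian inputs, unbiasedness forces an infinite k-th moment. For fixed k ≥ 3, the margin weights also minimize the second moment up to a factor 2 + o(1) as N grows (Theorem 3).
- **Other sparsity patterns help only for finitely many N.** For permutation-equivariant k-sparse weights on Gaussian tokens with more than k features, the moment barrier can be broken exactly when N divides lcm(1, …, k) (Theorem 4).

## 2 Related work

### 2.1 Gradients through top-k selection

Top-k attention goes back to Zhao et al. (2019), and the same operation routes tokens in mixtures of experts (Shazeer et al., 2017). It is known that differentiating a discontinuous model omits a boundary term (Lee et al., 2018), and that steep continuous replacements can have large variance (Suh et al., 2022). Liu et al. (2023) approximate the missing routing gradient, and Aquino-Michaels (2026) documents its absence for gated attention. Gong et al. (2026) bound the gap between truncated and dense softmax gradients by the discarded mass. The existence of bias is therefore not new. Theorem 1 shows that it can reverse the gradient everywhere.

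Continuous alternatives include sparsemax (Martins & Astudillo, 2016) and the relaxed top-k operators of Sander et al. (2023). These do not cap the support at k. Epasto et al. (2020) prove trade-offs between the Lipschitz constant of a soft maximum and its approximation quality. We know of no earlier lower bound on gradient moments under a hard cap on the support.

The weights that attain our bound are not ours. They appear in nearest-neighbour classification (Dudani, 1976) and in graph construction (Nie et al., 2014). Our contribution is their analysis and optimality.

### 2.2 Topological obstructions

Dym et al. (2024) prove that continuous canonicalization is often impossible. They also build weighted frames from sorting permutations, and we borrow that construction. Theorem 4 uses a Borsuk–Ulam theorem of Özaydin (1987) and Volovikov (1996), together with Özaydin's Sylow argument from the topological Tverberg problem. The idea of applying topology to a Sobolev map by averaging it over small balls is taken from Brezis & Nirenberg (1995).

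## 3 Method

### 3.1 Sparse rules and backward passes

Fix a query and integers $N>k\ge1$ and $m\ge1$. The input is a matrix $X\in\mathbb R^{N\times m}$ whose $j$-th row describes key $j$. Its first column $s$ holds the scores. For inner-product attention, $s=Kq$, with the usual scale factor absorbed into the keys. Any further columns hold other features that the weights may use.

Let $I(s)$ index the $k$ largest scores, and let $\Delta_k$ be the set of probability vectors with at most $k$ nonzero entries. Matrix norms are Frobenius norms.

**Definition 1 (Rules).** A *k-sparse rule* is a measurable map $w:\mathbb R^{N\times m}\to\Delta_k\subset\mathbb R^N$. It is a *top-k rule* if $w(X)$ is supported on $I(s)$ for almost every $X$. It is *equivariant* if $w(gX)=g\,w(X)$ almost everywhere for each row permutation $g$.

Given values $v_j$, the layer outputs $\sum_jw_jv_j$. The k-MIP rule takes the softmax of the scores in $I(s)$.

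**Definition 2 (Unbiased backward pass).** A *backward pass* is a linear map $B=B(X,\omega):\mathbb R^{N\times m}\to\mathbb R^N$ used in place of the Jacobian of $w$. It may depend measurably on $X$ and on independent randomness $\omega$, with $\mathbb E_\omega\|B\|$ locally integrable in $X$. It is *unbiased* if

$$\mathbb E[BZ]=\frac{d}{d\theta}\Big|_{\theta=0}\mathbb E\,w(X+\theta Z)\tag{1}$$

for every fixed $Z$ and every $X$ with a smooth, compactly supported density.

For $m=1$, keys $(s_j,Z_j)$ and query $(1,\theta)$ produce the scores $s+\theta Z$. Condition (1) thus asks only that the query derivative of every linear loss be correct on average. The definition allows straight-through and dense surrogate Jacobians. *Index reuse* is the choice in which $B$ is the pointwise Jacobian, where it exists.

### 3.2 The margin rule

Let $\tau$ be the $(k+1)$-st largest score, and set

$$y_j=(s_j-\tau)_+,\qquad S=\sum_jy_j,\qquad w^\star_j=y_j/S.\tag{2}$$

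This is an equivariant top-k rule. It is locally Lipschitz where $S>0$, that is, unless the $k+1$ largest scores all coincide. On that null set it may be defined arbitrarily.

Suppose the scores are distinct and $s_\ell=\tau$. The only derivatives that can be nonzero are

$$\frac{\partial w^\star_j}{\partial s_i}=\frac{\delta_{ij}-w^\star_j}{S},\qquad \frac{\partial w^\star_j}{\partial s_\ell}=\frac{kw^\star_j-1}{S}\qquad(i,j\in I(s)).$$

Both passes therefore use the same $k+1$ indices. Writing $D_s$ for the Jacobian in the scores, we have

$$\operatorname{tr}D_sw^\star=\frac{k-1}{S},\qquad \|Dw^\star\|^2=\frac{k(k+1)\|w^\star\|^2-2}{S^2}\le\frac{(k+1)^2}{S^2}.\tag{3}$$

## 4 Bias and tails of the backward pass

### 4.1 The bias of k-MIP attention

Suppose we train a unit query on the risk $R(q)=-\mathbb E\sum_jw_j(Kq)v_j$. The *mean training flow* moves $q$ against the mean backpropagated gradient, projected onto the tangent space of the sphere.

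**Theorem 1 (Gradient reversal).**

(a) *For $1\le k<N$, the k-MIP rule has no unbiased backward pass.*

(b) *Let $k\ge2$, $N>2k$ and $d\ge2$, and let $u\in\mathbb R^d$ be a unit vector. There are jointly Gaussian keys $K\in\mathbb R^{N\times d}$ and scalar values $v_j$, with $K$ nondegenerate and $\mathbb Ev_j^2\le1$, such that:*

- *The k-MIP risk on the sphere is $R(q)=-\alpha\langle q,u\rangle$ with $\alpha>0.1$.*
- *The projected mean of the index-reuse gradient is $-\operatorname{grad}R(q)$ at every unit $q$. The mean training flow converges to the maximizer $-u$ from every start other than $u$.*
- *With the margin rule on the same data, the mean training flow converges to $u$ from every start other than $-u$.*

The proof is in Appendix B. Every top-1 rule agrees with 1-MIP almost everywhere, so part (a) leaves no repair for $k=1$.

### 4.2 Unbiasedness of the margin rule

Call a density *dominated* if it is at most a constant multiple of some Gaussian density.

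**Theorem 2 (Repair).** *Let $2\le k<N$.*

(a) *Index reuse is an unbiased backward pass for $w^\star$. If $X$ has a dominated density, then $\Pr(\|Dw^\star\|>t)=O(t^{-k})$.*

(b) *Let $K\in\mathbb R^{N\times d}$, $d\ge2$, have a dominated density. Let $\mathcal L$ be a random $C^1$ function on the probability simplex, possibly dependent on $K$, whose $C^1$ norm has finite moments of all orders. Then $q\mapsto\mathbb E\,\mathcal L(w^\star(Kq))$ is $C^1$ on $\mathbb R^d\setminus\{0\}$, and its gradient is the mean of the backpropagated gradient.*

The proof is in Appendix C. In part (b), $\mathcal L$ absorbs the values, the label and the loss.

### 4.3 A lower bound for all top-k rules

The heavy tail of the margin rule comes from the factor $1/S$ in (3). One might hope that a better weighting would avoid it. The next theorem shows that none does.

**Theorem 3 (Moment barrier).** *Let $2\le k<N$, and let $B$ be an unbiased backward pass of a top-k rule.*

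(a) *If $X$ has a continuous, strictly positive density, there is $c>0$, independent of the rule and of $B$, such that*

$$\mathbb E(\|B\|-t)_+\ge c\,t^{1-k}\quad\text{for all }t\ge1.\tag{4}$$

*In particular, $\mathbb E\|B\|^k=\infty$.*

(b) *If $X$ is standard Gaussian and $k\ge3$, put $V=(k-1)\,\mathbb ES^{-2}$. Then*

$$\mathbb E\|B\|^2\ge V-2,\qquad \mathbb E\|Dw^\star\|^2\le2V,$$

*and $V\sim 2\log N/(k-2)$ as $N\to\infty$ with $k$ fixed.*

The proof is in Appendix D. It rests on an identity: on Gaussian inputs, the trace of the score Jacobian has conditional mean $(k-1)/S$ given $S$, up to an error of at most $S$, whichever rule is used.

**Three regimes.** On Gaussian scores, an unbiased top-k layer is impossible for $k=1$. It is possible for $k=2$, but never with finite variance. It is possible with finite variance for every $k\ge3$.

**Clipping.** The left side of (4) is the mean norm removed by clipping $B$ at level $t$. By Theorem 2, the order $t^{1-k}$ is optimal on Gaussian inputs.

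**Query gradients.** Take $m=1$, independent standard Gaussian keys and values, and orthonormal vectors $q,e$. The derivative reported in direction $e$ is $\langle v,BKe\rangle$, and $Ke$ is independent of $s=Kq$. Its second moment given $B$ is $\|B\|^2$. By Jensen's inequality, its k-th moment is also infinite.

### 4.4 Arbitrary equivariant sparsity patterns

We now let the rule choose its $k$ keys in any way that respects permutations of the nodes.

**Theorem 4 (Arithmetic dichotomy).** *Let $2\le k<N$.*

(a) *Suppose $N\nmid\operatorname{lcm}(1,\dots,k)$ and $X$ has a continuous, strictly positive density. Then every unbiased backward pass of every equivariant k-sparse rule satisfies (4), and so has an infinite k-th moment.*

(b) *Suppose $N\mid\operatorname{lcm}(1,\dots,k)$, $m>k$, and $X$ is standard Gaussian. Then some equivariant k-sparse rule has an unbiased backward pass with finite moments of every order below $k+1$.*

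(c) *For standard Gaussian $X$ and any $N>k$, every unbiased backward pass of every equivariant k-sparse rule satisfies*

$$\mathbb E\|B\|^2\ge\frac{\mu^2}{k},\qquad \mu=\frac Nk\,\varphi\big(\Phi^{-1}(k/N)\big),$$

*where $\varphi$ and $\Phi$ are the standard normal density and distribution function.*

The proof is in Appendix E. For $k=2$ there are no exceptional $N$. For $k=10$, the value in the efficiency benchmark of De Schouwer et al., the exceptions are the divisors of 2520 above 10. By Theorem 3, the exceptional rules are not top-k rules. Their role is to show that the arithmetic condition is necessary.

For fixed $k$ we have $\mu^2\sim2\log N$. So for $k\ge3$, the second moment of the margin rule is within a factor $2k/(k-2)+o(1)$ of the best over all equivariant k-sparse rules.

## 5 Conclusion

For $k\ge2$, index reuse becomes unbiased after changing the weights and retrieving one more key. On Gaussian scores the price is a polynomial tail with exponent $k$, and no normalized top-k rule has a better exponent.

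**Limitations.** We treat one layer with continuously distributed inputs and make no empirical claims. Randomized forward passes are not covered. Normalization is essential: for $\eta>0$ the weights $y_j/(S+\eta)$ are Lipschitz, but they sum to less than one. We leave open the factor two in Theorem 3(b), and the exceptional $N$ of Theorem 4 when $m\le k$.

## Appendix A: Preliminaries

Positive constants $c,C$ may depend on the dimensions, $k$ and the input density. In lower bounds they never depend on the rule.

We use two standard facts about the Sobolev space $W^{1,1}_{\rm loc}$. A locally integrable function belongs to it exactly when some representative is locally absolutely continuous on almost every axis-parallel line and has locally integrable partial derivatives. The weak gradient vanishes almost everywhere on the zero set of the function.

**Lemma 1.** *A backward pass $B$ of $w$ is unbiased if and only if $w\in W^{1,1}_{\rm loc}$ and $\mathbb E_\omega B$ is its weak Jacobian $Dw$.*

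*Proof.* If $X$ has density $\psi\in C_c^\infty$, then $\mathbb Ew(X+\theta Z)=\int w(x)\psi(x-\theta Z)\,dx$. So (1) reads $\int\psi\,(\mathbb E_\omega B)Z=-\int w\,\partial_Z\psi$. Such densities span $C_c^\infty$. ∎

By Jensen's inequality, it suffices to prove all lower bounds for $B=Dw$. Moreover, (4) implies an infinite k-th moment, because

$$\mathbb E\|B\|^k=k(k-1)\int_0^\infty t^{k-2}\,\mathbb E(\|B\|-t)_+\,dt.$$

**Lemma 2.** *Suppose a rule is locally Lipschitz outside a finite union of subspaces of codimension at least two, and its pointwise Jacobian is locally integrable. Then that Jacobian is an unbiased backward pass.*

*Proof.* Almost every axis-parallel line misses the subspaces. Apply the characterization above and Lemma 1. ∎

## Appendix B: Proof of Theorem 1

**(a)** Fix all scores except $s_1$. As $s_1$ crosses the k-th largest of the others, $w_1$ jumps from zero to a positive value. On no such line does $w_1$ agree almost everywhere with a continuous function. Hence $w\notin W^{1,1}_{\rm loc}$, and Lemma 1 applies.

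**(b) The data.** Let $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Let $\lambda\in\mathbb R^N$ have $a$ entries equal to each of $\pm2$, $b$ entries equal to each of $\pm1$, and zeros elsewhere. For $\eta\in(0,2)$ put

$$\gamma_j=\operatorname{sign}(\lambda_j)\big(1-\eta\,\mathbf 1_{|\lambda_j|=2}\big).$$

With independent $z,\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$, take keys $\lambda_jz+\delta\xi_j$ and values $v_j=\gamma_j\langle u,z\rangle$. The keys are nondegenerate for $\delta>0$, and $|\gamma_j|\le1$.

Let $\Pi$ be the projection onto $q^\perp$ and let $t=\langle q,z\rangle$. The scores are $s=\lambda t+\delta\zeta$, where $(t,\zeta)$ is standard Gaussian and independent of $\Pi z$ and the $\Pi\xi_j$. Let $J$ be the pointwise Jacobian of k-MIP. Averaging over the projected variables shows that the risk is $-\alpha\langle q,u\rangle$ and the projected mean backpropagated gradient is $-\beta\,\Pi u$, where

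$$\alpha=\mathbb E\big[t\langle\gamma,w(s)\rangle\big],\qquad \beta=\mathbb E\big[\gamma^\top J(s)\lambda\big].$$

Neither number depends on $q$. We will arrange $\beta=-\alpha$.

**The limit $\delta=0$.** For $t\ne0$, exactly $k$ scores are positive. The keys with $|\lambda_j|=2$ receive total weight $p(|t|)$, where $p(x)=ae^x/(ae^x+b)$. Thus

$$\langle\gamma,w\rangle=\operatorname{sign}(t)\big(1-\eta\,p(|t|)\big).$$

Put $\kappa=\mathbb E|t|=\sqrt{2/\pi}$, $p_0=a/k\in[\frac13,\frac12]$ and $\nu=\mathbb E\,p'(|t|)$. Integration by parts gives $\mathbb E[|t|\,p(|t|)]=\kappa p_0+\nu$. Hence

$$\alpha=\kappa-\eta(\kappa p_0+\nu),\qquad\beta=-\eta\nu.$$

The function $p$ is the logistic function shifted by $\log(b/a)\in[0,\log2]$, so $p'>0.196$ on $[0,1]$. Since $\Pr(|t|\le1)>0.68$, we get $\nu>0.13$ and $2\nu/\kappa>0.32$. The equation $\alpha+\beta=0$ has the solution

$$\eta_0=\frac1{p_0+2\nu/\kappa}<2,\qquad\text{at which}\quad\alpha=\frac{\nu}{p_0+2\nu/\kappa}>0.15.$$

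The margin rule has risk $-\alpha^\star\langle q,u\rangle$, where $\alpha^\star=\mathbb E[t\langle\gamma,w^\star(s)\rangle]$. At $\delta=0$ its threshold is zero, because $N>2k$. So $\alpha^\star=\kappa(1-\eta p^\star)$ with $p^\star=2a/(2a+b)$. We have

$$p^\star-p_0=\frac{ab}{(2a+b)(a+b)}\le\frac14<\frac{2\nu}\kappa,$$

so $\alpha^\star>0$ at $\eta_0$.

**Small $\delta>0$.** The numbers $\alpha,\beta,\alpha^\star$ are affine in $\eta$. Their coefficients are continuous at $\delta=0$ by dominated convergence, since $w$, $J$ and $w^\star$ are bounded and are continuous at $\lambda t$ for $t\ne0$. For small $\delta$ we can therefore choose $\eta$ near $\eta_0$ with $\beta=-\alpha$, $\alpha>0.1$ and $\alpha^\star>0$.

Along the k-MIP flow, $x=\langle q,u\rangle$ obeys $\dot x=-\alpha(1-x^2)$. Along the margin flow it obeys $\dot x=\alpha^\star(1-x^2)$, by Theorem 2(b), which is proved independently below. The convergence claims follow. ∎

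## Appendix C: Proof of Theorem 2

**(a)** If $S\le r$, then some $k$ scores lie within $r$ of another score. For independent Gaussians of equal variance, a union bound gives

$$\Pr(S\le r)\le Cr^k.\tag{5}$$

Every dominated density is bounded by a multiple of a centred isotropic Gaussian density, so (5) holds for it. The same bound holds for Lebesgue measure on bounded sets.

With (3), this proves the tail bound and, since $k\ge2$, the local integrability of $Dw^\star$. The set $\{S=0\}$ lies in finitely many subspaces of codimension $k$, so Lemma 2 applies.

**(b)** The backpropagated gradient $g(q)$ satisfies

$$\|g(q)\|\le(k+1)\,\|K\|\,\|\mathcal L\|_{C^1}/S(Kq).$$

Bound (5) holds for $s=Kq$, uniformly over compact sets of nonzero $q$. By Hölder's inequality, $g(q)$ is bounded in $L^{3/2}$ on such sets, and so is uniformly integrable. For each fixed $q\neq0$ the scores are almost surely distinct, so $g$ is almost surely continuous at $q$. Hence $\mathbb Eg$ is continuous.

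Take a segment that avoids the origin, and a two-dimensional subspace containing it. If three scores tie somewhere on the segment, then two key differences have linearly dependent projections onto that subspace. This has probability zero.

So almost surely $S>0$ along the segment. The loss is then Lipschitz along it, and its increment is the line integral of $g$. By Fubini's theorem, the increment of the expected loss is the line integral of $\mathbb Eg$. ∎

## Appendix D: Proof of Theorem 3

**Lemma 3 (Trace identity).** *Let $k\ge2$ and let $w\in W^{1,1}_{\rm loc}$ be a top-k rule. For all $\psi\in C_c^\infty(\mathbb R^{N\times m})$ and all bounded Borel functions $h$,*

$$\int h(S)\,\psi\,\Big(\operatorname{tr}D_sw-\frac{k-1}S\Big)=-\int h(S)\,\langle w-w^\star,\nabla_s\psi\rangle.\tag{6}$$

*Moreover, $(\operatorname{tr}D_sw)^2\le(k-1)\|Dw\|^2$ almost everywhere.*

*Proof.* The field $f=w-w^\star$ lies in $W^{1,1}_{\rm loc}$. By (3), the bracket in (6) is its divergence in $s$. Almost everywhere, $f$ is supported on $I(s)$, its entries sum to zero, and $\partial S/\partial s_j=1$ for $j\in I(s)$. Therefore $\langle f,\nabla_sS\rangle=0$.

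For smooth $h$, integrate by parts against the compactly supported Lipschitz function $h(S)\psi$. The term containing $h'$ vanishes, which gives (6). Both sides of (6) integrate $h$ against finite signed measures, so the identity extends to bounded Borel $h$.

Almost everywhere, the rows of $D_sw$ outside $I(s)$ vanish and the rows sum to zero. Its rank is thus at most $k-1$. The absolute trace is at most the sum of the singular values, and Cauchy–Schwarz gives the last claim. ∎

**(a)** Fix a nonnegative $\psi\in C_c^\infty$ that is at most the input density and is positive on $[-1,1]^{N\times m}$. For $r\le1$,

$$cr^k\le\int_{S\le r}\psi\le Cr^k,\qquad\int_{S\le r}\|\nabla_s\psi\|\le Cr^k.$$

The upper bounds follow from (5). For the lower bound, take $s_{k+1}\in[0,\frac12]$, take $s_1,\dots,s_k$ within $r/k$ above it, and take the other scores in $[-1,0]$.

Lemma 3 with $h=\mathbf 1_{[0,r]}$ gives $\int_{S\le r}\psi\|Dw\|\ge c_1r^{k-1}-Cr^k$. For $t\ge1$ it follows that

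$$\mathbb E(\|Dw\|-t)_+\ge\int_{S\le r}\psi\,(\|Dw\|-t)\ge c_1r^{k-1}-C_1tr^k,$$

where we may assume $C_1\ge c_1$. The choice $r=c_1/(2C_1t)$ proves (4).

**(b) Lower bound.** Assume $\mathbb E\|Dw\|^2<\infty$, since otherwise there is nothing to prove. In (6), let $\psi$ be the Gaussian density times a smooth cutoff $\chi(X/L)$ with $\chi(0)=1$, and let $L\to\infty$. Dominated convergence gives

$$\mathbb E[\operatorname{tr}D_sw\mid S]=\frac{k-1}S+\mathbb E\big[\langle w-w^\star,s\rangle\mid S\big].$$

Both $w$ and $w^\star$ are probability vectors on $I(s)$, where the scores lie in $[\tau,\tau+S]$. The last term is therefore at most $S$ in absolute value. Squaring and applying Jensen's inequality and Lemma 3, we obtain

$$(k-1)\,\mathbb E\|Dw\|^2\ge(k-1)^2\,\mathbb ES^{-2}-2(k-1).$$

**Upper bound.** Given $\tau$ and $I(s)$, the $k$ margins are independent with density

$$H(\tau)\,e^{-\tau y-y^2/2}\quad(y>0),\qquad H=\varphi/(1-\Phi).$$

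If we also condition on $S$, the law of $w^\star$ is the uniform law on the simplex over $I(s)$, reweighted by $e^{-S^2\|w^\star\|^2/2}$. The uniform law has $\mathbb E\|w^\star\|^2=2/(k+1)$. Reweighting by a decreasing function of $\|w^\star\|^2$ can only lower this mean. Now (3) gives $\mathbb E\|Dw^\star\|^2\le(2k-2)\,\mathbb ES^{-2}=2V$.

**Asymptotics.** For $\tau>0$, substituting $z=\tau y$ gives

$$\frac{\mathbb E[S^{-2}\mid\tau]}{\tau^2}=\Big(\frac{H(\tau)}\tau\Big)^k\int_{\mathbb R_+^k}\frac{e^{-\sum_jz_j-\|z\|^2/(2\tau^2)}}{(\sum_jz_j)^2}\,dz.$$

As $\tau\to\infty$ we have $H(\tau)\sim\tau$, so the right side tends to $1/((k-1)(k-2))$. For $\tau$ below any fixed level, the density of the margins is uniformly bounded. Since $k\ge3$, so is $\mathbb E[S^{-2}\mid\tau]$. The standard estimate $\mathbb E\tau_+^2\sim2\log N$ for Gaussian order statistics of fixed rank completes the proof. ∎

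## Appendix E: Proof of Theorem 4

For a finite group $G$, the *join* $G^{*n}$ is the simplicial complex with vertices $(i,g)\in[n]\times G$ whose simplices are the sets of vertices with distinct first coordinates. It has dimension $n-1$ and is $(n-2)$-connected. Left multiplication by $G$ acts freely on its simplices. A *G-map* is a continuous $G$-equivariant map.

Call a probability vector with $n>k$ entries *flat* if its $k+1$ largest entries are equal. We use two observations.

- **(F1)** A flat vector has $k+1$ entries of size at least $1/n$. Its $\ell_\infty$ distance from $\Delta_k$ is therefore at least $1/n$.
- **(F2)** On non-flat vectors, formula (2) defines a locally Lipschitz, permutation-equivariant map into $\Delta_k$.

### E.1 Part (a)

By hypothesis, some prime power $Q=p^a>k$ divides $N$. Let $G=(\mathbb Z/p)^a$. Let $Y_j$ be the set of probability vectors on $G$ with at most $j$ nonzero entries, and let $L_j$ be the $j$-skeleton of $G^{*Q}$.

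We use the following theorem (Volovikov, 1996). *If $(\mathbb Z/p)^a$ acts without fixed points on an $n$-connected finite complex and on a sphere of dimension $n$, there is no equivariant continuous map from the complex to the sphere.*

**Lemma 4.** *There is no G-map $L_k\to Y_k$.*

*Proof.* The inclusion $Y_j\subset Y_{j+1}$ is null-homotopic, by moving linearly towards one vertex. A G-map $L_j\to Y_j$ therefore extends, with values in $Y_{j+1}$, over one $(j+1)$-simplex in each orbit. Translating these extensions gives a G-map $L_{j+1}\to Y_{j+1}$.

Starting from $j=k$, we would reach a G-map $G^{*Q}\to Y_{Q-1}$. The source is $(Q-2)$-connected. The target is the boundary of a simplex, a $(Q-2)$-sphere on which $G$ has no fixed point. This contradicts the quoted theorem. ∎

**Step 1: averaging.** Identify $[N]$ with $G\times[N/Q]$, so that $G$ permutes the rows of $X$. Put $f_g=\sum_iw_{(g,i)}$. Then $f$ is $G$-equivariant almost everywhere, takes values in $Y_k$, and satisfies $\|Df\|\le\sqrt N\|Dw\|$.

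For $r\le1$, let $f_r(X)$ be the average of $f$ over the ball $\mathcal B(X,r)$. This map is continuous and $G$-equivariant. Call $X$ *bad* if $f_r(X)$ is flat.

If $X$ is bad, (F1) gives $\|f-f_r(X)\|\ge1/Q$ throughout $\mathcal B(X,r)$. By the $L^1$ Poincaré inequality, the average of $\|Dw\|$ over this ball is at least $c/r$.

Let $U$ be the set of points within distance $r$ of a bad point of the closed unit ball. For each $X\in U$, the ball $\mathcal B(X,2r)$ contains a ball of the kind just considered. So the average of $\|Dw\|$ over $\mathcal B(X,2r)$ is at least $c_0/r$.

**Step 2: $U$ is large.** Draw $A_1,\dots,A_Q$ independently and uniformly from the unit ball of $\mathbb R^{N\times m}$. Define a G-map from $L_k$ into that ball by

$$\Gamma\Big(\sum_it_i\,(i,g_i)\Big)=\sum_it_i\,g_iA_i.$$

Its image always contains a bad point. Otherwise, composing $f_r\circ\Gamma$ with the map in (F2) would contradict Lemma 4.

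On each simplex, $\Gamma$ is 1-Lipschitz for the $\ell_1$ metric. Fix an $r$-net of each simplex of $L_k$, with at most $Cr^{-k}$ points in total. Then $\Gamma$ always sends some net point into $U$.

For a fixed point $x$, some coefficient $t_i$ is at least $1/Q$, so $\Gamma(x)$ has density at most $C$. A union bound gives $1\le Cr^{-k}\operatorname{vol}(U)$.

**Step 3: conclusion.** For large $t$, put $r=c_0/(2t)$. For each $X\in U$, the average of $(\|Dw\|-t)_+$ over $\mathcal B(X,2r)$ is at least $t$. Integrating over $X\in U$ and using Fubini's theorem gives

$$\int_{\mathcal B(0,4)}(\|Dw\|-t)_+\ge t\operatorname{vol}(U)\ge c\,t^{1-k}.$$

The input density is bounded below on $\mathcal B(0,4)$, so (4) holds for large $t$. By monotonicity it holds for all $t\ge1$ after decreasing $c$. ∎

### E.2 Part (b)

Since $N>k$ divides $\operatorname{lcm}(1,\dots,k)$, we have $k\ge3$. Now let $G$ be the symmetric group on $[N]$. Let $L=G^{*(k+1)}$, realized in $\mathbb R^{[k+1]\times G}$. It has dimension $k$.

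**Step 1: a G-map $L\to\Delta_k$.** We follow Özaydin's argument, using this statement from equivariant obstruction theory (tom Dieck, 1987, §II.3). *Let $k\ge3$, let $L$ be a free $k$-dimensional G-complex, and let $Y$ be a $(k-2)$-connected G-space. A G-map $L\to Y$ exists if and only if the primary obstruction $o_G\in H^k_G(L;\pi_{k-1}Y)$ vanishes.*

The class $o_G$ restricts to $o_P$ for each subgroup $P$. Restriction followed by transfer is multiplication by the index $[G:P]$.

The space $\Delta_k$ is the $(k-1)$-skeleton of a simplex, so it is $(k-2)$-connected. Let $P$ be a Sylow $p$-subgroup of $G$. Its orbits on $[N]$ have sizes that are powers of $p$, so the smallest size divides $N$. A prime power dividing $\operatorname{lcm}(1,\dots,k)$ is at most $k$. The uniform distribution on a smallest orbit is therefore a point of $\Delta_k$ fixed by $P$.

The constant map to this point shows that $o_P=0$, and hence $[G:P]\,o_G=0$. As $p$ varies, these indices have greatest common divisor one. So $o_G=0$.

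**Step 2: a Lipschitz G-map.** Approximate the map from Step 1 by a Lipschitz map into the full simplex, with uniform $\ell_\infty$ error below $1/N$. Averaging over $G$ makes the approximation equivariant without increasing the error. By (F1), none of its values is flat. Composing with (F2) and using compactness gives a Lipschitz G-map $F:L\to\Delta_k$.

**Step 3: the rule.** For $i\le k+1\le m$ and $g\in G$, put

$$\Lambda_{i,g}(X)=\Big(\min_{1\le j<N}\big(X_{g(j),i}-X_{g(j+1),i}\big)\Big)_+,\qquad T=\sum_{i,g}\Lambda_{i,g}.$$

For each $i$, only a permutation that strictly sorts column $i$ can contribute, and it contributes the smallest gap in that column. Thus $\Lambda/T\in L$ whenever $T>0$.

The map $\Lambda$ is Lipschitz and equivariant. Hence $w=F(\Lambda/T)$ is an equivariant k-sparse rule. It is locally Lipschitz on $\{T>0\}$, with $\|Dw\|\le C/T$ almost everywhere.

The event $T\le r$ requires a gap of at most $r$ in each of $k+1$ independent columns. So $\Pr(T\le r)\le Cr^{k+1}$, and $\|Dw\|$ has all moments of order below $k+1$. The set $\{T=0\}$ is a finite union of subspaces of codimension $k+1$. By Lemma 2, $Dw$ is unbiased. ∎

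### E.3 Part (c)

Equivariance gives $\mathbb Ew_j=1/N$ and $\Pr(w_j>0)\le k/N$. Let $\mathcal I=\varphi\circ\Phi^{-1}$. The Gaussian isoperimetric inequality (Borell, 1975) states that a set of Gaussian measure $x$ has Gaussian perimeter at least $\mathcal I(x)$.

The function $\mathcal I$ is concave and vanishes at zero, so $\mathcal I(x)\ge\mu x$ for $x\le k/N$. By the coarea formula,

$$\mathbb E\|\nabla w_j\|\ge\int_0^1\mathcal I\big(\Pr(w_j>t)\big)\,dt\ge\frac\mu N.$$

Since $\nabla w_j$ vanishes almost everywhere on $\{w_j=0\}$, Cauchy–Schwarz gives $\mathbb E\|\nabla w_j\|^2\ge(\mu/N)^2/(k/N)$. Summing over $j$ yields $\mathbb E\|Dw\|^2\ge\mu^2/k$. ∎
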